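# Penalized Langevin dynamics and gradient flow under a bias condition: the exponent 5/6

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Langevin dynamics and the gradient flow of a convex potential with a vanishing quadratic penalty. Both processes follow a moving biased target, and we ask whether they are as accurate as that target. Assuming only that a penalty of size $\gamma$ creates a bias of order at most $\gamma^r$, we determine the worst-case error for every regularly decreasing penalty factor, up to constants. For the usual factor $c/t$ with $c\ge r$, this error has exact order $t^{-5r/6}$. The upper bound is free of the dimension, the temperature and the smoothness constant, and it is attained in dimension three. No regular factor has a better exponent than $\max\{5r/6,\ r/(1+r)\}$, whereas a staircase factor attains the optimal exponent $r$.

## 1 Introduction

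A vanishing quadratic penalty is a common remedy for the lack of strong convexity, in sampling as well as in optimization. Let $f:\mathbb R^p\to\mathbb R$ be a convex function that has a Lipschitz gradient and attains its minimum. Given a temperature $\tau\ge0$ and a penalty factor $\alpha(t)$ decreasing to zero, consider
$$
dX_t=-\big(\nabla f(X_t)+\alpha(t)X_t\big)\,dt+\sqrt{2\tau}\,dB_t,\qquad X_0=0, \tag{1}
$$
where $B$ is a Brownian motion. In the terminology of Karagulyan and Dalalyan (2020), this is the penalized Langevin dynamics (PLD) when $\tau=1$ and the penalized gradient flow (PGF) when $\tau=0$.

For $\tau>0$, we assume that $e^{-f/\tau}$ is integrable and set $\pi_\gamma\propto\exp\{-(f+\gamma\|\cdot\|^2/2)/\tau\}$. For $\tau=0$, we let $\pi_\gamma$ be the Dirac mass at the minimizer $x_\gamma$ of $f+\gamma\|\cdot\|^2/2$, where $x_0=x_*$ is the minimizer of $f$ of least norm. The target is $\pi=\pi_0$, and the law $\nu_t$ of $X_t$ is attracted at time $t$ by $\pi_{\alpha(t)}$.

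The guarantees of Karagulyan and Dalalyan rest on a bound for the *speed* of the path $\gamma\mapsto\pi_\gamma$. For the PGF, this is their Assumption A$(D,1-r)$:
$$
\|x_\gamma-x_{\tilde\gamma}\|\le D\,\tilde\gamma^{\,r-1}(\tilde\gamma-\gamma)\|x_*\|,\qquad \gamma<\tilde\gamma .
$$
Under this assumption, the factor $\alpha(t)=r/(t+A)$ gives an error $O(t^{-r}\log t)$. Up to the logarithm, the flow thus matches the bound on the bias of $x_{\alpha(t)}$.

Regularization theory, however, usually provides only a bound on the *bias*, which is the case $\gamma=0$ of the last display.

**Assumption B$(D,r)$.** With $D>0$ and $r\in(0,1]$, for every $\gamma>0$,
$$
W_2(\pi_\gamma,\pi)\le D\gamma^r\sqrt{\mu_2(\pi)}. \tag{2}
$$

Does a small bias suffice for the dynamics to be equally accurate? We show that it does not, and we compute the loss. With the factor $r/(t+A)$, exactly one sixth of the exponent is lost, at every temperature. The loss disappears if the penalty is lowered in steps.

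Section 2 states the upper bound and compares penalty factors. Section 3 gives the matching lower bound. Section 4 discusses earlier work, and Section 6 proves the upper bound. The remaining proofs are in the appendix.

Throughout, $W_2$ is the Wasserstein-2 distance, $\mu_2(\nu)=\int\|x\|^2d\nu$, $R=\sqrt{\mu_2(\pi)}$ and $\beta(t)=\int_0^t\alpha$. A dot denotes differentiation in $t$. We write $a\asymp b$ if $a/b$ stays between two positive constants as $t\to\infty$.

## 2 Convergence of the penalized dynamics under a bias condition

The error depends on the current bias $\varepsilon$ and on the relative decrease $\kappa$ of the penalty per relaxation time. We set
$$
\varepsilon(t)=D\alpha(t)^r,\qquad \kappa(t)=-\frac{\dot\alpha(t)}{\alpha(t)^2},\qquad \delta(t)=\varepsilon(t)^{5/6}\big(\varepsilon(t)+\kappa(t)\big)^{1/6}.
$$
A positive $C^2$ factor $\alpha$ tending to zero is called *regular* if
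$$
0<\kappa\le 1/r\qquad\text{and}\qquad|\dot\kappa|\le\alpha\kappa/2 .
$$
Examples are $c/(t+A)$ with $c\ge r$, and $c/(t+A)^a$ with $0<a<1$ and $A$ large enough.

**Theorem 1.** *Let $\tau\ge0$, let $\alpha$ be regular and let $t\ge0$. If (2) holds for all $\gamma\ge\alpha(t)$, then*
$$
W_2(\nu_t,\pi)\le C_r\sqrt{\mu_2(\pi)}\,\Big\{e^{-0.97\beta(t)}+\delta(t)\Big\}, \tag{3}
$$
*where $C_r$ depends only on $r$. The first term in braces is $o(\delta(t))$ as $t\to\infty$.*

When $\kappa\le\varepsilon$, the bound is of the order of the bias. When the penalty decreases faster, the bias is multiplied by $(\kappa/\varepsilon)^{1/6}$. The next proposition optimizes this trade-off.

**Proposition 1.** *If $\alpha(t)=c/(t+A)^a$ is regular, then $\delta(t)\asymp t^{-\rho(a)}$, where*
$$
\rho(a)=\tfrac56\,ar+\tfrac16\min\{ar,\,1-a\}.
$$
*The maximum of $\rho$ on $(0,1]$ is*
$$
\rho_*=\max\Big\{\frac{5r}6,\ \frac r{1+r}\Big\}.
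$$
*It is attained at $a=1$ if $r\ge1/5$, and at $a=1/(1+r)$ if $r\le1/5$. Moreover, every regular factor satisfies $\limsup_{t\to\infty}t^{\rho_*}\delta(t)>0$.*

Note that $\rho_*<r$. In contrast, an elementary argument shows that stagewise halving of the penalty keeps the whole exponent.

**Proposition 2.** *Let $\alpha(t)=2^{1-n}/A$ for $2^nA\le t+A<2^{n+1}A$, $n\ge0$. If (2) holds for all $\gamma\ge\alpha(t)$, then*
$$
W_2(\nu_t,\pi)\le\sqrt{\mu_2(\pi)}\,\Big\{\Big(\frac A{t+A}\Big)^2+6D\Big(\frac4{t+A}\Big)^r\Big\}.
$$

## 3 The counterpart from below: sharpness of the exponent

The difference between Propositions 1 and 2 reflects the behaviour of the dynamics. We first show this for the PGF.

**Theorem 2.** *Let $\tau=0$, $D>0$ and $r\in(0,1]$. Let $\alpha$ be regular and let $t_j\to\infty$. There is a convex function $f:\mathbb R^3\to\mathbb R$, with a Lipschitz gradient and a unique minimizer $x_*$ of norm one, that satisfies* B$(D,r)$ *and*
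$$
\limsup_{j\to\infty}\frac{\|X_{t_j}-x_*\|}{\delta(t_j)}>0 .
$$

In particular, for $\alpha(t)=r/(t+A)$, a single function satisfies
$$
\|x_{\alpha(t)}-x_*\|=O(t^{-r})\qquad\text{and}\qquad 0<\limsup_{t\to\infty}t^{5r/6}\|X_t-x_*\|<\infty .
$$

Here is an informal description of the example. The first coordinate records the current value of the penalty. In the other two coordinates, the potential has a narrow straight valley, which swings about a distant pivot with frequency $k$ per relaxation time. The valley always passes within $\varepsilon$ of the minimizer, so the bias stays of order $\varepsilon$. The swinging nevertheless drives the flow towards the pivot, as in alternating projections, up to a distance $\varepsilon\sqrt k$. Convexity of $f$ allows $k^3$ to be of order $\kappa/\varepsilon$.

To state the consequence at all temperatures, let $\mathcal R_\tau(t)$ be the supremum of $W_2(\nu_t,\pi)/\sqrt{\mu_2(\pi)}$ over all dimensions and all potentials with $\mu_2(\pi)>0$ that satisfy (2) for $\gamma\ge\alpha(t)$.

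**Proposition 3.** *Let $\tau\ge0$.*

*(a) For every regular factor, $\mathcal R_\tau(t)\asymp\delta(t)$.*

*(b) For every positive non-increasing factor, $\mathcal R_\tau(t)\ge Dt^{-r}/16$ for all large $t$.*

The staircase of Proposition 2 therefore has the optimal worst-case rate $t^{-r}$. It lies between the factors $2/(t+A)$ and $4/(t+A)$, both of which have worst-case rate exactly $t^{-5r/6}$. For $\tau>0$, the potentials used in our lower bounds depend on the horizon $t$.

## 4 Prior work and outlook

The convergence of the PGF to $x_*$ was studied by Attouch and Cominetti (1996) and by Cominetti, Peypouquet and Sorin (2008). Recent quantitative analyses include Attouch, Chbani and Riahi (2022) and Boț and Nguyen (2024). Bounds of the form (2) follow from source conditions (Engl, Hanke and Neubauer, 1996) or from Hölderian error bounds (Maulen-Soto, Fadili and Attouch, 2024). They are used for stochastic gradient methods by Kassing, Weissmann and Döring (2025).

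Under (2) alone, the earlier arguments known to us give two estimates.

- The differential inequality of Cominetti, Peypouquet and Sorin gives an error of order $\sqrt\varepsilon$.
- Tracking the path through Assumption A$(1,1)$, which always holds, gives an error of order $\varepsilon+\kappa$.

The resulting exponents are $r/2$ for the factor $c/t$, and $r/(1+r)$ for the best factor. Theorem 1 implies both estimates for large $t$. It improves the first exponent for every $r$, and the second for $r>1/5$. For $r=1$, both go from $1/2$ to $5/6$. Theorem 2 shows that nothing more can be gained with regular factors.

Torralba (1996) and Bolte and Pauwels (2022) constructed regularization paths of infinite length. Thus Assumption A can fail for every $r>0$. We are not aware of an earlier result quantifying the effect of such oscillations on the flow. Stagewise halving of a penalty is a standard device, see Allen-Zhu and Hazan (2016), and we include Proposition 2 for comparison.

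In sampling, Chehab, Korba, Stromme and Vacher (2024) analyse tempering schedules through log-Sobolev constants, and Kook and Vempala (2026) study the measures $\pi_\gamma$ in Gaussian cooling. The Kannan–Lovász–Simonovits conjecture, which partly motivated the PLD, is now a theorem (see Bizeul, Klartag and Lehec, 2026). It bounds the Poincaré constant by the covariance of the target, whereas (3) involves only the bias and the second moment.

Lemma 1 below combines the transport argument of Cordero-Erausquin (2002) with the generalized geodesics of Ambrosio, Gigli and Savaré (2008). Discretized dynamics, kinetic dynamics and non-gradient monotone drifts are natural next cases.

## 5 Conclusion

We have determined the worst-case accuracy of the PLD and the PGF when only the bias of the penalty is controlled. For a regular factor it is $\varepsilon^{5/6}(\varepsilon+\kappa)^{1/6}$. To obtain the rate $t^{-r}$, one needs either more information on the regularization path, such as Assumption A, or a non-regular factor, such as a staircase.

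## 6 Proof of Theorem 1

We use the clock $s=\beta(t)$, which tends to infinity because $1/\alpha$ grows at most linearly. From now on, functions of time are regarded as functions of $s$, and a prime denotes their derivative in $s$. Set $\lambda=1/\alpha$ and $K=\kappa+\varepsilon$. Regularity gives
$$
\lambda'=\kappa\lambda,\qquad \varepsilon'=-r\kappa\varepsilon,\qquad|\kappa'|\le\kappa/2 .
$$
When $\varepsilon\le1/4$, it follows that
$$
|K'|\le\tfrac34K,\qquad |(\log\delta)'|\le\tfrac56+\tfrac18=\tfrac{23}{24}. \tag{4}
$$
Since $23/24<0.97$, this proves the last claim of the theorem.

Let $\mathcal F(\nu)=\tau D_{\rm KL}(\nu\|\pi)$ if $\tau>0$, and $\mathcal F(\nu)=\int(f-\min f)\,d\nu$ if $\tau=0$. Define
$$
\Phi_\lambda(\nu)=\lambda\mathcal F(\nu)+\tfrac12\mu_2(\nu),\qquad m(\lambda)=\min_\nu\Phi_\lambda(\nu)=\Phi_\lambda(\pi_{1/\lambda}).
$$
The function $m$ is concave and non-decreasing, with $0\le m\le\Phi_\lambda(\pi)=R^2/2$. Let $\ell$ be its right derivative. Along the dynamics, write
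$$
W=W_2(\nu,\pi),\qquad\Phi=\Phi_\lambda(\nu),\qquad E=\Phi-m(\lambda).
$$
Strong convexity if $\tau=0$, and Talagrand's transport inequality for the strongly log-concave measure $\pi_\alpha$ if $\tau>0$, give
$$
E\ge\tfrac12W_2^2(\nu,\pi_\alpha). \tag{5}
$$

We need two lemmas, proved in Appendix A. The first replaces the speed of the path $\pi_\gamma$ by the speed $N$ of the dynamics.

**Lemma 1.** *The functions $W^2$ and $\Phi$ are locally absolutely continuous on $(0,\infty)$. There is a function $N\ge0$ such that, for almost every $s$ and every $\gamma\ge0$,*
$$
\Phi'=-N^2+\lambda'\mathcal F(\nu), \tag{6}
$$
$$
\tfrac12(W^2)'\le\Phi_\lambda(\pi_\gamma)-\Phi-\tfrac12W_2^2(\nu,\pi_\gamma)+N\,W_2(\pi_\gamma,\pi). \tag{7}
$$

The second lemma controls $N$ through the concavity of $m$. For $0<h\le1/2$, set $\Delta_h(\lambda)=\ell((1-h)\lambda)-\ell(\lambda)$. This quantity is nonnegative and non-decreasing in $h$.

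**Lemma 2.** *For almost every $s$ and every $h\in(0,1/2]$,*
$$
E'\le-N^2+\frac\kappa hE+\lambda'\Delta_h(\lambda). \tag{8}
$$
*If (2) holds at $\gamma=4/\Lambda$, then*
$$
\int_\Lambda^\infty\Delta_h(\lambda)\,d\lambda\le24\,hR^2D\Lambda^{-r}. \tag{9}
$$

**The initial period.** Inequality (7) with $\gamma=0$ reads $(W^2)'\le R^2-2\Phi-W^2$. Since $W$ is continuous and $W(0)=R$, we get $W\le R$ at all times. Integrating the same inequality gives $\int_{s-1}^s\Phi\le R^2$ for $s\ge1$. By (6), $\Phi'\le\Phi/r$, and hence
$$
E(s)\le\Phi(s)\le e^{1/r}R^2,\qquad s\ge1. \tag{10}
$$
Let $s_0$ be the first time $s\ge1$ at which $\varepsilon(s)\le r^2/32$. For $s\le s_0$, the bound (3) follows from $W\le R$.

**A Lyapunov function.** For $s\ge s_0$, up to the horizon of the theorem, set $\eta=1/100$ and
$$
\vartheta=\eta\,(\varepsilon/K)^{1/3},\qquad h=\varepsilon^{1/3}K^{2/3},\qquad\mathcal L=\tfrac12W^2+\vartheta E .
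$$
Since $K\le2/r$, we have $h\le1/2$. We also have
$$
\vartheta\le\eta,\qquad\vartheta'\le\eta,\qquad\frac{\vartheta\kappa}h\le\eta,\qquad\frac{\varepsilon^2}\vartheta=\frac{\delta^2}\eta,\qquad\vartheta h\varepsilon=\eta\delta^2. \tag{11}
$$
Apply (7) with $\gamma=\alpha$, together with (2), (8) and the inequality $R\varepsilon N-\vartheta N^2\le R^2\varepsilon^2/(4\vartheta)$. This yields
$$
\mathcal L'\le-(1-2\eta)E-\tfrac12W_2^2(\nu,\pi_\alpha)+\frac{R^2\delta^2}{4\eta}+\vartheta\lambda'\Delta_h(\lambda).
$$
The triangle inequality gives $W_2^2(\nu,\pi_\alpha)\ge(1-\eta)W^2-R^2\varepsilon^2/\eta$. Using (5) and $\varepsilon\le\delta$, we obtain
$$
(1-2\eta)E+\tfrac12W_2^2(\nu,\pi_\alpha)\ \ge\ 2\eta E+(1-2\eta)W_2^2(\nu,\pi_\alpha)\ \ge\ 2(1-3\eta)\mathcal L-\frac{R^2\delta^2}\eta .
$$
Therefore,
$$
\mathcal L'\le-1.94\,\mathcal L+125R^2\delta^2+\vartheta\lambda'\Delta_h(\lambda). \tag{12}
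$$

**Integration.** On an interval $I$ of length at most one, each of $\vartheta,h,\varepsilon,\delta$ varies by a bounded factor. Apply (9) with $\max_Ih$ in place of $h$ and with $\Lambda=\min_I\lambda$. By the last identity in (11),
$$
\int_I\vartheta\lambda'\Delta_h(\lambda)\,ds\le CR^2\min_I\delta^2 .
$$
Cut $[s_0,s]$ into unit intervals, starting from the right endpoint. Gronwall's inequality, (12) and (4) give
$$
\mathcal L(s)\le e^{-1.94(s-s_0)}\mathcal L(s_0)+CR^2\delta(s)^2\sum_{n\ge0}e^{-(1.94-23/12)n}.
$$
The series converges, and $\mathcal L(s_0)\le C_rR^2$ by (10). If $s_0=1$, this proves (3). If $s_0>1$, then $\delta(s_0)\ge r^2/32$, so (4) gives $e^{-1.94(s-s_0)}\le C_r\delta(s)^2$, and (3) follows again. ∎

# Appendix

## A Proofs of the lemmas

### A.1 Proof of Lemma 1

Put $U=\lambda f+\|\cdot\|^2/2$, a 1-strongly convex function.

If $\tau=0$, then $X'=-\nabla U(X)$, and (6) holds with $N=\|X'\|$. To get (7), write
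$$
\tfrac12(W^2)'=\langle\nabla U(X),x_\gamma-X\rangle+\langle X',x_\gamma-x_*\rangle,
$$
and use strong convexity for the first term and the Cauchy–Schwarz inequality for the second.

Let $\tau>0$. We use three standard facts.

1. Since the drift is Lipschitz, for $s>0$ the law $\nu$ has a positive $C^1$ density with finite entropy and second moment. It solves $\partial_s\nu+\operatorname{div}(\nu V)=0$ with $V=-\nabla U-\tau\lambda\nabla\log\nu$, and $N=\|V\|_{L^2(\nu)}$ is locally square integrable on $(0,\infty)$ (Bogachev et al., 2015, Chapters 6–8).
2. Along such a curve, $W^2$ and $\Phi$ are locally absolutely continuous. For almost every $s$, the chain rule (6) holds and $\frac12(W^2)'=\int\langle V,x-T(x)\rangle\,d\nu$, where $T$ is the Brenier map from $\nu$ to $\pi$ (Ambrosio et al., 2008, Theorem 8.4.7 and Sections 10.1.2 and 10.4).
3. The Brenier map between two positive, locally Hölder densities on $\mathbb R^p$ is a $C^1$ diffeomorphism (Cordero-Erausquin and Figalli, 2019).

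Let $S$ be the Brenier map from $\pi$ to $\pi_\gamma$. The map $H=S\circ T$ sends $\nu$ to $\pi_\gamma$. Its Jacobian matrix is a product of two positive definite matrices, so its eigenvalues are positive. Hence $\log\det\nabla H\le\operatorname{div}(H-x)$. By the change of variables formula,
$$
\begin{aligned}
\Phi_\lambda(\pi_\gamma)-\Phi&=\int\big[U(H)-U-\tau\lambda\log\det\nabla H\big]\,d\nu\\
&\ge\int\big[\langle\nabla U,H-x\rangle+\tfrac12\|H-x\|^2-\tau\lambda\operatorname{div}(H-x)\big]\,d\nu\\
&\ge\int\langle V,x-H\rangle\,d\nu+\tfrac12W_2^2(\nu,\pi_\gamma).
\end{aligned}
$$
The integration by parts in the last step is justified by increasing cutoffs, because $H-x$ and $\nabla\log\nu$ belong to $L^2(\nu)$ and $\operatorname{div}(H-x)\ge-p$. Finally, $x-T=(x-H)+(H-T)$ and $\|H-T\|_{L^2(\nu)}=W_2(\pi_\gamma,\pi)$. This gives (7). ∎

### A.2 Proof of Lemma 2

By the definition and the concavity of $m$,
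$$
\Phi-h\lambda\mathcal F(\nu)=\Phi_{(1-h)\lambda}(\nu)\ge m((1-h)\lambda)\ge m(\lambda)-h\lambda\,\ell((1-h)\lambda).
$$
Thus $\mathcal F(\nu)\le E/(h\lambda)+\ell((1-h)\lambda)$. By (6), $E'=-N^2+\lambda'(\mathcal F(\nu)-\ell(\lambda))$ almost everywhere, and (8) follows.

Set $J(\Lambda)=\int_\Lambda^\infty\ell$. We have
$$
J(\Lambda)\le\tfrac12R^2-m(\Lambda)\le\tfrac12\big(R^2-\mu_2(\pi_{1/\Lambda})\big)\le R\,W_2(\pi_{1/\Lambda},\pi).
$$
Since $\ell$ is non-increasing,
$$
\int_\Lambda^\infty\Delta_h=\frac h{1-h}J((1-h)\Lambda)+\int_{(1-h)\Lambda}^\Lambda\ell\ \le\ 2hJ(\Lambda/2)+h\Lambda\,\ell(\Lambda/2)\ \le\ 6hJ(\Lambda/4).
$$
Now (2) gives (9). ∎

## B Proof of Theorem 2

Replacing $f$ by $D^{1/r}f$ and $\alpha(t)$ by $D^{1/r}\alpha(D^{1/r}t)$ only rescales time and reduces the problem to $D=1$. We keep the clock $s$. Let $\gamma_j,\varepsilon_j,\kappa_j$ be the values of $\alpha,\varepsilon,\kappa$ at $s_j=\beta(t_j)$.

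Suppose first that $\kappa_j/\varepsilon_j$ is bounded along a subsequence. Take $f(x)=\frac r{1+r}|x-1|^{1+1/r}$ on $[0,2]$, extended affinely as a $C^1$ function. Then $(1-x_\gamma)^{1/r}=\gamma x_\gamma$, so $1-x_\gamma\le\gamma^r$ and $1-x_\gamma\sim\gamma^r$ as $\gamma\to0$. Since $x_{\alpha(t)}$ increases, comparison gives $X_t\le x_{\alpha(t)}$. This proves the claim, after adding $x_2^2+x_3^2$ to obtain a function on $\mathbb R^3$.

We may therefore assume that
$$
k_j=(\kappa_j/\varepsilon_j)^{1/3}\to\infty,\qquad\text{so that}\qquad d_j:=\varepsilon_j\sqrt{k_j}\sim\delta(s_j).
$$
Below, $c$, $C$ and the constants implied by $O(\cdot)$ depend only on $r$ and on two fixed cutoff functions.

### B.1 Construction of the potential

Let $\Gamma_j=[\gamma_j^-,\gamma_j^+]$ be the range of $\alpha$ on the window $[s_j-2,s_j+2]$. On this window, $\alpha,\varepsilon,\kappa$ are within constant factors of $\gamma_j,\varepsilon_j,\kappa_j$. In particular, $|\Gamma_j|\le C\kappa_j\gamma_j$.

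Since $k_j\le C\gamma_j^{-r/3}$, we have $\gamma_jk_j^2\to0$. Passing to a subsequence, we arrange that $s_1\ge3$, $\varepsilon(s_1-2)\le1/4$, $k_j\ge1$, $\gamma_jk_j^2\le1$ and, for all $i>j$,
$$
\gamma_i^+\le\gamma_j^-/2,\qquad\varepsilon_i\le\varepsilon_j/2,\qquad d_i\le d_j,\qquad\gamma_ik_i\le\gamma_j^{1+r}. \tag{13}
$$
Define a convex $C^1$ function $\phi$ on $[-1,1]$ by $\phi(0)=\phi'(0)=0$ and
$$
\phi''(\gamma)=r|\gamma|^{r-1}+\sum_j\frac{\varepsilon_j}{\kappa_j\gamma_j}\mathbf 1_{\Gamma_j}(\gamma).
$$
By (13), $\phi'(\gamma)\le C\gamma^r$ on $[0,1]$.

Fix $\omega\in C_c^\infty(-1,1)$ with $\omega(0)=1$, and a nonnegative $\chi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. Put
$$
\zeta=\omega+\omega',\qquad b=\omega+4\zeta,\qquad L=\|\omega\|_\infty+4\|\zeta\|_\infty .
$$
Let $\sigma\in(0,1)$ be a small constant, to be chosen. Let $s(\gamma)$ be the inverse of $s\mapsto\alpha(s)$. For $\gamma\in\Gamma_j$ and $\xi=(y,w)\in\mathbb R^2$, write $v=s(\gamma)-s_j$ and $\theta=k_jv$, and set
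$$
G=\sqrt{k_j}\,y+\big(w-\sigma d_jb(v)\big)\cos\theta,\qquad\psi(\gamma,\xi)=\tfrac12\gamma\,\chi(v)\,G^2 .
$$
For $\gamma\notin\bigcup_j\Gamma_j$, set $\psi=0$. With $x_*=(-1,0,0)$, define
$$
\tilde f(u,\xi)=\sup_{|\gamma|\le1}\big\{\gamma u-\sigma\phi(\gamma)+\psi(\gamma,\xi)\big\},\qquad
f(x)=\min_{z\in\mathbb R^3}\Big\{\tilde f(z)+\frac{\|x-x_*-z\|^2}{2\sigma}\Big\}. \tag{14}
$$
The function $\tilde f$ is convex, and it is finite because $\gamma_jk_j\le1$. Its translated Moreau envelope $f$ is convex, has a $(1/\sigma)$-Lipschitz gradient, and satisfies
$$
g\in\partial\tilde f(z)\quad\Longrightarrow\quad\nabla f(x_*+z+\sigma g)=g. \tag{15}
$$

Let $Q_j=\{|y|\le L\sigma\varepsilon_j,\ |w|\le L\sigma d_j\}$. These boxes decrease with $j$.

**Lemma 3.** *Let $\sigma$ be small enough. Suppose that $(\bar\gamma,\xi)$ belongs to some $\Gamma_j\times Q_j$ or to $[0,1]\times\{0\}$, and set*
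$$
u=\sigma\phi'(\bar\gamma)-\partial_\gamma\psi(\bar\gamma,\xi).
$$
*Then the supremum defining $\tilde f(u,\xi)$ is attained at $\bar\gamma$. Consequently, $(\bar\gamma,\nabla_\xi\psi(\bar\gamma,\xi))\in\partial\tilde f(u,\xi)$.*

*Proof.* We have $ds/d\gamma=-1/(\kappa\gamma)$ and $|d^2s/d\gamma^2|\le C/(\kappa\gamma)^2$. On $\Gamma_j\times Q_j$, the function $\psi$ equals $\sigma^2d_j^2\gamma$ times a fixed smooth function of
$$
v,\qquad \theta,\qquad y/(\sigma\varepsilon_j),\qquad w/(\sigma d_j),
$$
whose derivatives are bounded there. Each of the first two differentiations in $\gamma$ therefore costs at most a factor $Ck_j/(\kappa_j\gamma_j)$. Since $d_j^2=\varepsilon_j^2k_j$ and $k_j^3=\kappa_j/\varepsilon_j$, we get
$$
|\partial_\gamma\psi|\le C\sigma^2\frac{\varepsilon_j}{k_j},\qquad|\partial_\gamma^2\psi|\le C\sigma^2\frac{\varepsilon_j}{\kappa_j\gamma_j}\le\sigma\phi'' \tag{16}
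$$
for small $\sigma$. The first bound also holds for the derivatives of $\partial_\gamma\psi$ with respect to $y/(\sigma\varepsilon_j)$ and $w/(\sigma d_j)$.

Let $P(\gamma)$ be the expression maximized in (14), so that $P'(\bar\gamma)=0$. If $\xi=0$, then (16) shows that $P$ is $C^1$ and concave on $[-1,1]$, and we are done.

If $(\bar\gamma,\xi)\in\Gamma_j\times Q_j$, then $\xi\in Q_i$ for all $i\le j$, so $P$ is concave on $[\gamma_j^-/2,1]$. Thus $\bar\gamma$ maximizes $P$ on this interval. Moreover, $P'(\gamma_j^-)\ge0$, that is, $u\ge\sigma\phi'(\gamma_j^-)$. For $\gamma\le\gamma_j^-/2$, it follows that
$$
P(\gamma_j^-)-P(\gamma)\ge\sigma\int_\gamma^{\gamma_j^-}\big(\phi'(\gamma_j^-)-\phi'(a)\big)\,da-\psi(\gamma,\xi)\ge c\,\sigma\gamma_j^{1+r}-C\sigma^2\sup_{i>j}\gamma_ik_i .
$$
By (13), this is nonnegative for small $\sigma$. ∎

### B.2 The minimizer and the bias

Lemma 3 with $\bar\gamma=0$ gives $\tilde f(0)=0$. If $u\ne0$, then $\tilde f(u,\xi)>0$, because $\psi\ge0$ and $\phi'(0)=0$. If $u=0$ and $\xi\neq0$, then for large $j$,
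$$
\frac{\tilde f(0,\xi)}{\gamma_j}\ge\tfrac12\big(\sqrt{k_j}\,y+w-\sigma d_jb(0)\big)^2-C\varepsilon_j>0 .
$$
Hence $x_*$ is the unique minimizer of $f$.

Let $0<\gamma\le1$. Take $\xi=(\sigma\varepsilon_jb(v)\cos\theta,\,0)$ if $\gamma\in\Gamma_j$, so that $G=0$, and take $\xi=0$ otherwise. In both cases the first derivatives of $\psi$ vanish at $(\gamma,\xi)$. By Lemma 3 and (15), the point $\hat x=x_*+(\sigma\phi'(\gamma)+\sigma\gamma,\ \xi)$ satisfies
$$
\nabla f(\hat x)+\gamma\hat x=\gamma(\hat x-x_*),\qquad\|\hat x-x_*\|\le C\sigma\gamma^r .
$$
Strong convexity gives $\|x_\gamma-\hat x\|\le\|\hat x-x_*\|$. Thus $\|x_\gamma-x_*\|\le\gamma^r$ for small $\sigma$, which we now fix. For $\gamma\ge1$, nonexpansiveness of the proximal map gives $\|x_\gamma-x_*\|\le\|x_*\|=1$. This proves B$(1,r)$.

### B.3 An approximate trajectory

For $s\ge\bar s:=s_1-2$, let $\xi(s)=0$ outside the windows. On the $j$-th window, with $v=s-s_j$ and $\theta=k_jv$, set
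$$
y=2\sigma\varepsilon_j\,\zeta(v)(\cos\theta+\sin\theta),\qquad
w=\sigma d_j\Big(\omega(v)+\frac{\zeta(v)}{2k_j}(\cos2\theta+\sin2\theta)\Big).
$$
Then $\xi(s)\in Q_j$, and both $\xi$ and $G$ vanish for $|v|\ge1$. Define
$$
u=\sigma\phi'(\alpha)-\partial_\gamma\psi(\alpha,\xi),\qquad g=\big(\alpha,\nabla_\xi\psi(\alpha,\xi)\big),\qquad\hat X=x_*+(u,\xi)+\sigma g .
$$
The curve $\hat X$ is locally Lipschitz, and $\nabla f(\hat X)=g$ by Lemma 3 and (15). In the clock $s$, the PGF is $X'+X+\nabla f(X)/\alpha=0$. The defect of $\hat X$ in this equation is
$$
\mathsf e=\big(u'+u,\ \ y'+y+\sqrt{k_j}\,G,\ \ w'+w+G\cos\theta\big)+\sigma(g'+g),
$$
with $G=0$ outside the windows. We claim that $\|\mathsf e\|\le C\varepsilon$ almost everywhere.

*The first coordinate.* We have $\phi'(\alpha)+\kappa\alpha\,\phi''(\alpha)\le C\varepsilon$. On a window, $|y'|\le C\sigma\varepsilon_jk_j$ and $|w'|\le C\sigma d_j$. By (16) and the sentence following it, $\partial_\gamma\psi(\alpha,\xi)$ and its derivative in $s$ are $O(\varepsilon_j)$. Hence $|u|+|u'|\le C\varepsilon$.

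*The other two coordinates.* Since $b=\omega+4\zeta$,
$$
G=2\sigma d_j\zeta\,(\sin\theta-\cos\theta)+O(d_j/k_j).
$$
Direct differentiation and $\zeta=\omega+\omega'$ give
$$
\begin{aligned}
y'+y&=2\sigma\varepsilon_jk_j\,\zeta\,(\cos\theta-\sin\theta)+O(\varepsilon_j),\\
w'+w&=\sigma d_j\,\zeta\,(1+\cos2\theta-\sin2\theta)+O(d_j/k_j).
\end{aligned}
$$
The leading terms cancel those of $\sqrt{k_j}\,G$ and $G\cos\theta$, respectively. The remainders are $O(\varepsilon_j)$.

*The last term.* On a window, $\|g\|+\|g'\|\le C\gamma_j(1+k_j^2\varepsilon_j)\le C\varepsilon_j$. Elsewhere this quantity is at most $C\alpha\le C\varepsilon$. The claim is proved.

By monotonicity of $\nabla f$,
$$
\|X(s_j)-\hat X(s_j)\|\le e^{\bar s-s_j}\|X(\bar s)-\hat X(\bar s)\|+C\int_0^{s_j-\bar s}\varepsilon(s_j-v)\,e^{-v}\,dv .
$$
Divide by $\delta(s_j)$. The first term tends to zero by (4). The normalized integrand is at most $e^{-v/24}$, by (4) and $\varepsilon\le\delta$. It is also at most $\varepsilon_j/\delta(s_j)$, which tends to zero. Dominated convergence gives $\|X(s_j)-\hat X(s_j)\|=o(\delta(s_j))$.

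Finally, $\hat X(s_j)-x_*=(0,0,\sigma d_j)+O(\varepsilon_j)$. Therefore $\|X(s_j)-x_*\|/\delta(s_j)\to\sigma>0$. ∎

## C Proofs of the propositions

In this section we return to the original time $t$.

### C.1 Proof of Proposition 1

For a power factor, $\varepsilon\asymp t^{-ar}$ and $\kappa\asymp t^{a-1}$, which gives $\rho(a)$. This function increases up to $a=1/(1+r)$ and is affine afterwards, so its maximum is as stated.

Now let $\alpha$ be any regular factor, and recall that $\dot\lambda=\kappa\le1/r$. If $\lambda(t)\le t^{1/(1+r)}$ for arbitrarily large $t$, then $\delta\ge\varepsilon\ge Dt^{-r/(1+r)}$ at those times.

Otherwise, $t^{1/(1+r)}\le\lambda(t)\le2t/r$ for all large $t$. As $1/(1+r)\ge1/2$, there are arbitrarily large $t$ with $t\kappa\ge\lambda/3$. At those times,
$$
\delta\ge c\,\lambda^{(1-5r)/6}\,t^{-1/6}
$$
for some $c>0$ independent of $t$. The right-hand side is monotone in $\lambda$. At the two ends of the allowed range, it has orders $t^{-r/(1+r)}$ and $t^{-5r/6}$. ∎

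### C.2 Proof of Proposition 2

Let $\alpha_n=2^{1-n}/A$ and $\varepsilon_n=D\alpha_n^r$. Let $a_n$ be the value of $W_2(\nu_t,\pi_{\alpha_n})$ at the start of the $n$-th stair. By synchronous coupling, this distance does not increase along the stair and has contracted by a factor $e^{-2}$ at its end.

We have $a_0\le R$, because $\mu_2(\pi_\gamma)\le2m(1/\gamma)\le R^2$. By (2),
$$
a_{n+1}\le e^{-2}a_n+R(\varepsilon_n+\varepsilon_{n+1}).
$$
Since $\varepsilon_n\le2\varepsilon_{n+1}$, induction gives $a_n\le R(e^{-2n}+5\varepsilon_n)$. Hence
$$
W_2(\nu_t,\pi)\le R\big(e^{-\beta(t)}+6D\alpha(t)^r\big).
$$
It remains to use $2/(t+A)\le\alpha(t)\le4/(t+A)$. ∎

### C.3 Proof of Proposition 3

We first show that $\mathcal R_\tau(t)$ is at least the relative error of the PGF for any $f$ that has a unique minimizer $x_*\ne0$ and satisfies B$(D/2,r)$ at temperature zero. This is clear if $\tau=0$.

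Let $\tau>0$, and use a superscript to indicate an auxiliary temperature $\tau_1$. Strong convexity and Itô's formula give, respectively,
$$
W_2^2(\pi_\gamma^{\tau_1},\pi_\gamma^0)\le p\tau_1/\gamma,\qquad W_2^2(\nu_t^{\tau_1},\nu_t^0)\le2p\tau_1t .
$$
Moreover, $W_2(\pi^{\tau_1},\pi^0)\to0$ as $\tau_1\to0$, because a convex function with a unique minimizer grows at least linearly. Thus, for fixed $t$ and small $\tau_1$, inequality (2) holds for all $\gamma\ge\alpha(t)$, and the relative error tends to that of the PGF.

Replacing $f$ by $(\tau/\tau_1)f(\sqrt{\tau_1/\tau}\,\cdot)$ and dilating space changes the temperature from $\tau_1$ to $\tau$. It preserves $\alpha$, inequality (2) and the relative error. This proves the preliminary claim.

(a) The upper bound is Theorem 1. If $\mathcal R_\tau(t_j)/\delta(t_j)\to0$ along some sequence $t_j\to\infty$, then Theorem 2, applied to this sequence with $D/2$ in place of $D$, gives a contradiction.

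(b) Fix $t$, and take
$$
f(x)=\frac M2(x_1-1)^2+\frac1{2t}(x_2-b)^2,\qquad M^{-r}=\frac D4,\qquad b=\frac D4\,t^{-r}.
$$
The bias is at most $\gamma/(M+\gamma)+b\gamma t/(1+\gamma t)\le D\gamma^r/2$. The second coordinate of the PGF is nonnegative, so it satisfies $\dot x_2\le(b-x_2)/t$. Its error at time $t$ is therefore at least $b/e$. For large $t$, we have $\|x_*\|\le\sqrt2$, and the relative error is at least $Dt^{-r}/16$. ∎
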